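# Covert Learning of the Stealth Subspace from Published Residuals in the Smart Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi, Scaglione, Peisert and Pradhan add chi-square noise to the state estimation residual, so that an untrusted analyst can test it for bad data without learning the system matrix. With redundant measurements, however, the law of the residual depends on that matrix only while bad data are present. We ask whether an analyst who injects bad data can exploit this leak without being caught, and we determine how long it takes. Suppose there are $n$ states, $m=O(n)$ meters, redundancy $r=m-n$, and $r'$ degrees of freedom of added noise. Under mild conditions on the parameters, learning the column space of the matrix to accuracy $\rho$, while keeping the operator's detection advantage below $\beta$, takes
$$\Theta\Big(\big[\,n\,r\,(r+r')\,\beta^{-1}\log(1/\rho)\,\big]^2\Big)$$
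releases. The attack uses one bit of each release and evades every test on the full residual vectors. The converse covers all adaptive strategies and rests on Hardy's inequality. If only the published values are monitored, the factor $r+r'$ becomes $r$, and no amount of chi-square noise changes the order of the learning time.

## I. Introduction

A bad data detector fits a state to the grid measurements and raises an alarm when the weighted sum of squared residuals (WSSR) is large. An injection in the column space of the system matrix $H$ leaves the WSSR unchanged, however large it is [2]. We call this column space the *stealth subspace*. Keeping it secret is one reason to privatize the WSSR before sharing it, as Ravi et al. propose [1].

### A. Motivation: A Leak That Must Be Provoked

Let $P$ project onto the orthogonal complement of the stealth subspace. Under an injection $a$, the release of [1] has the non-central law $\chi^2_{r+r'}(\|Pa\|^2)$. A passive analyst watching an unattacked grid therefore learns nothing about $H$ beyond its dimensions, even when $r'=0$.

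An analyst who does not mind being detected learns everything that the residual can reveal, for any $r'$. Injecting $Aa$ and dividing the release by $A^2$ gives $a^\top Pa$ as $A\to\infty$. Hence $m(m+1)/2$ releases determine $P$ to any accuracy.

Between these extremes, the adversary must provoke the leak with the very anomalies that the residual is meant to expose. *How many releases does it need if it must remain undetected?*

### B. Literature Review

*1) Learning stealth attacks:* Subspace attacks estimate the stealth subspace from intercepted measurements [3]. Recent work on covert identification likewise observes the signals of the plant [4]. Our adversary sees only the released statistic.

*2) Covert sensing:* The square-root law for covert communication is due to Bash, Goeckel and Towsley [5]. Versions are known for estimating a scalar phase [6] and for identifying one of finitely many parameters [7]. The latter work, by Tahmasbi and Bloch, is the closest to our formulation and obtains error exponents of order $\sqrt T$ in $T$ slots. We borrow sparse random scheduling from this literature. In our problem the parameter is a subspace, and the adversary does not know in advance which probes are safe.

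*3) Adaptive norm queries:* Hardt and Woodruff learn most of the row space of a linear sketch with polynomially many queries [8]. Cohen and Stemmer make any $k$-row sketch err within $O(k^2\log k)$ queries by adapting a Gaussian covariance [9]. Neither attack hides its queries. A quadratic price in the dimension also appears in Shamir's bounds for derivative-free optimization [10], where the error decays polynomially.

### C. Contributions

- We give an attack whose error decays exponentially in $\sqrt T$ and which is covert against the full residual vectors. Its update is a form of Gaussian adaptation [11], [12]. What is new is the analysis of its rate and covertness.
- We prove a converse for every memoryless release mechanism. It combines the posterior Fisher information used in van Trees bounds [13] with a log-determinant potential, as in linear bandits [14]. The new step is to control this potential by Hardy's inequality, which gains a factor $r$ over counting the $nr$ unknowns.
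- We show that the bounds match up to constants for the chi-square mechanism, for input perturbation, and for a one-bit differentially private (DP) release.

To our knowledge, neither bound was known for this problem. Section II sets up the model, Section III states the general bounds, and Section IV applies them. Proofs are in the appendices.

**Notation:** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $D_{\chi^2}$ for the chi-square divergence, and $\log_+=\max(\log,0)$.

## II. Preliminaries, Threat Model and Problem Statement

### A. Measurement Model

Let $H\in\mathbb R^{m\times n}$ have rank $n$, with $r=m-n\ge3$. In slot $t$ the whitened measurements are
$$z_t=Hx_t+\eta_t+a_t .$$
The states $x_t$ are arbitrary and unknown, the noise vectors $\eta_t\sim\mathcal N(0,I_m)$ are independent, and $a_t$ is the injection. The WSSR is
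$$q_t=\|Pz_t\|^2\sim\chi^2_r(\lambda_t),\qquad \lambda_t=\|Pa_t\|^2 .$$
Let $U$ and $Q$ have orthonormal columns spanning the stealth subspace and its orthogonal complement, so that $P=QQ^\top$.

### B. Release Mechanisms

A *mechanism* is a fixed Markov kernel, not depending on $H$, that is applied afresh to each $q_t$ to produce the release $\tilde q_t$. Let $R_\lambda$ be the law of the release when $\lambda_t=\lambda$. Let $J$ be the supremum over $\lambda\geq0$ of the Fisher information of this family.

**Definition 1 (Responsiveness).** A mechanism is $(\kappa,\Lambda)$-responsive if there is a bit $b(\tilde q)\in\{0,1\}$ such that $\pi(\lambda)=R_\lambda(b=1)$ satisfies
$$0\le-\pi'\le3\kappa\ \text{ on }[0,\infty),\qquad -\pi'\ge\kappa\ \text{ on }[0,\Lambda].$$

Here $b=1$ means that the data pass the analyst's test. Note that $\kappa\Lambda\le1$. We consider three examples, each with an effective number $s$ of degrees of freedom.

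| Mechanism | Release | $s$ |
|---|---|---|
| Chi-square [1] | $q+\chi^2_{r'}$, for an integer $r'\ge0$ | $r+r'$ |
| Input perturbation | WSSR after adding $\mathcal N(0,\sigma_w^2I)$ to $z$ | $r(1+\sigma_w^2)^2$ |
| $\epsilon$-DP bit, $\epsilon\le1$ | $\mathbf 1\{q\le r\}$, flipped with probability $1/(1+e^\epsilon)$ | $r/\epsilon^2$ |

**Lemma 1 (Mechanism parameters).** Every mechanism has $J\le1/(2r)$. Each mechanism in the table has $J\le C/s$ and is $(\kappa,\sqrt r)$-responsive for some $\kappa\ge c/\sqrt s$. The chi-square mechanism is also $(\kappa,\sqrt s)$-responsive.

The proof is in Appendix A.

### C. Threat Model

The adversary knows $m$, $n$ and the mechanism. It can add to the measurements but cannot read them, since an adversary who could read them would not need the release. A *strategy* chooses $a_t\in\mathbb R^m$ from private randomness and $\tilde q_1,\dots,\tilde q_{t-1}$. After $T$ slots it outputs an $n$-dimensional subspace $\hat{\mathcal V}$, whose error is
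$$\operatorname{err}=\max\{\|Pa\|:a\in\hat{\mathcal V},\ \|a\|=1\}.$$

We consider three monitors, all of which know $H$ and the strategy, but not its private randomness.

- The *full* monitor records $(Pz_t,\tilde q_t)_{t\le T}$. It can run any test that is invariant to the unknown states.
- The *WSSR* monitor records $(q_t)_{t\le T}$.
- The *public* monitor records $(\tilde q_t)_{t\le T}$.

**Definition 2 (Covert learning time).** A strategy is $\beta$-covert if, for every $H$, the law of the monitor's record is within total variation $\beta$ of its law without injections. The covert learning time is the least $T$ for which some $\beta$-covert strategy has $\Pr(\operatorname{err}\le\rho)\ge3/4$ for every $H$. We denote it by $T_{\rm full}$, $T_{\rm wssr}$ or $T_{\rm pub}$, according to the monitor.

Covertness means that every test on the entire record has detection and false alarm probabilities with $P_d\le P_{fa}+\beta$. Clearly $T_{\rm wssr}\le T_{\rm full}$. Throughout,
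$$0<\beta\le1/10,\qquad 0<\rho\le1/5,\qquad L=\log(m/\rho).$$

## III. Covert Learning of the Stealth Subspace

**Theorem 1 (Bounds on the covert learning time).**

(a) For every mechanism,
$$T_{\rm wssr}\ \ge\ c\left(\frac{nr}{\beta J}\,\log_+\frac{cr}{m\rho^2}\right)^2 .$$

(b) For every $(\kappa,\sqrt r)$-responsive mechanism,
$$T_{\rm full}\ \le\ C\left(\frac{rL}{\beta\kappa^2}\Big(m+\log\frac{L}{\beta\kappa}\Big)\right)^2 .$$

Appendix E derives the theorem from the three propositions below, which are proved in Appendices B–D.

### A. The Converse

Covertness limits the sum of the squared non-centralities, while learning requires this sum to be large.

**Proposition 1 (Covertness imposes a budget).** Suppose the monitor records $Y_t=q_t$, or records $Y_t=\tilde q_t$ under the chi-square mechanism. Let $d=r$ or $d=r+r'$, respectively. For every $\beta$-covert strategy and every $H$, with probability at least $3/4$,
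$$\sum_{t\le T}\lambda_t^2\le Cd\,(\beta\sqrt T+1).$$

**Proposition 2 (Learning requires a budget).** Let $B>0$. Suppose a strategy satisfies $\Pr(\operatorname{err}\le\rho,\ \sum_t\lambda_t^2\le B)\ge1/2$ for every $H$. Then
$$nr^2\log\frac{cr}{m\rho^2}\le C(1+JB).$$

### B. The Attack

The adversary draws Gaussian probes and stretches their covariance along those that pass the test. For a $(\kappa,\Lambda)$-responsive mechanism, set
$$\ell=e^{-9}\Lambda,\qquad \bar m=C_0\Big(m+\log\frac{L}{\beta\kappa\Lambda}\Big),\qquad g=\frac{c_0\kappa\ell}{r\bar m},\qquad \mu=\frac{g\kappa\ell}{r},\qquad N=\Big\lceil\frac{10^6L}{\mu}\Big\rceil .$$
The absolute constant $c_0$ is chosen small, and then $C_0$ is chosen large. Thus
$$N\le C\,\bar m\,r^2L/(\kappa\Lambda)^2. \tag{1}$$

Start from $\Sigma_0=(\ell/r)I_m$. For $k=0,\dots,N-1$:

1. Inject $a\sim\mathcal N(0,\Sigma_k)$ and compute the bit $b$ from the release.
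2. Set $\Sigma_{k+1}=e^{-g(\pi(0)-\kappa\ell)}\,(\Sigma_k+g\,b\,aa^\top)$.

Output the span of the top $n$ eigenvectors of $\Sigma_N$.

**Proposition 3 (Stability and convergence).** For every $H$, the output has $\operatorname{err}\le\rho$ with probability at least $0.9$. There is also a stopping time $\tau$, depending on $H$, such that $\Pr(\tau\le N)\le\beta/4$ and $S_k=Q^\top\Sigma_kQ$ satisfies
$$\operatorname{tr}S_k\le\frac\Lambda6,\qquad \|S_k\|_F\le\frac{\Lambda}{2\sqrt r}\qquad\text{for all }k<\tau. \tag{2}$$

The second bound in (2) is what defeats the full monitor. The visible part of each probe is spread over all $r$ residual directions, although the adversary does not know these directions.

To hide the probes in $T$ slots, the adversary tosses a private coin with success probability $\alpha=2N/T$ in each slot. On a success it runs the next step, until all $N$ steps are done. In all other slots it injects nothing.

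## IV. Performance of the Release Mechanisms

Fix $K>1$. In this section $\asymp$ denotes equality up to factors that depend only on $K$.

### A. Monitoring by the Operator

**Corollary 1 (Sharp order).** Suppose $m\le Kn$, $\rho\le c/m$ and $\log(sL/\beta)\le Km$. For each mechanism in the table,
$$T_{\rm wssr}\asymp T_{\rm full}\asymp\left(\frac{n\,r\,s\,\log(1/\rho)}{\beta}\right)^2 .$$

This follows from Theorem 1 and Lemma 1, because $\rho\le c/m$ makes both $L$ and the logarithm in Theorem 1(a) of order $\log(1/\rho)$. The condition $m\le Kn$ says that there are boundedly many meters per bus. The last condition excludes only parameters that are exponential in the size of the system.

The corollary has three consequences.

- Watching the whole residual vector gains only a constant factor over watching its norm.
- Monitoring protects the subspace even without added noise. For $r$ of order $n$, a covert adversary needs order $n^6\beta^{-2}\log^2(1/\rho)$ releases, whereas an overt one needs $O(n^2)$.
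- Chi-square noise and input perturbation both raise the non-centrality that the analyst can detect from order $\sqrt r$ to order $\sqrt s$. For both, the learning time grows as the fourth power of this loss.

### B. Outsourced Monitoring

The benefit of the noise depends on someone watching the raw residual.

**Theorem 2 (Noise does not help a public monitor).** Suppose $m\le Kn$, $\rho\le c/m$ and $\log(mL/\beta)\le K\sqrt r$. For the chi-square mechanism, uniformly over all $r'\ge0$,
$$T_{\rm pub}\asymp\left(\frac{n\,r^2\log(1/\rho)}{\beta}\right)^2 .$$

The proof is in Appendix E. The noise blurs the adversary's observations, but it also hides larger probes, and the two effects cancel.

**Remark 1 (Scope).** The lower bounds are minimax guarantees against reconstruction, and they are not DP guarantees. An adversary who knows the topology, or all but one row of $H$, may be faster. The attack needs write access to all meters. Its probes grow along the stealth subspace, so a monitor with side information about the states could notice them. The constants are not optimized, and for $m\gg n$ our bounds differ by a factor $(m/n)^2$.

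## V. Conclusion

A published residual reveals the stealth subspace to an adversary that residual tests cannot reliably detect. For systems with $m=O(n)$, we determined the number of releases this takes up to constants. Chi-square noise multiplies it by a factor of order $(1+r'/r)^2$ if the operator keeps monitoring, and leaves its order unchanged if monitoring is outsourced. The sharp order for an adversary who knows the topology, or controls only some meters, remains open.

## Appendix A: Proof of Lemma 1

The law $\chi^2_d(\lambda)$ is the mixture of $\chi^2_{d+2j}$ over $j\sim\mathrm{Poisson}(\lambda/2)$. Equivalently, it is the law of $Y^0+\Xi$, where $Y^0\sim\chi^2_d$ and $\Xi\ge0$ are independent and
$$\mathbb Ee^{-\Xi/A}=e^{-\lambda/(A+2)}\qquad(A>0). \tag{3}$$

Hence $dR_\lambda/dR_0$ is $e^{-\lambda/2}$ times a power series in $\lambda$ with nonnegative coefficients and constant term $1$. For almost every release it is positive and smooth in $\lambda\geq 0$. Termwise differentiation gives $\partial_\lambda R_\lambda=\frac12(R^+_\lambda-R_\lambda)$, where $R_\lambda^+$ is the law of the release when $q\sim\chi^2_{r+2}(\lambda)$. By data processing, the Fisher information is
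$$\tfrac14D_{\chi^2}(R_\lambda^+\|R_\lambda)\le\tfrac14D_{\chi^2}(\chi^2_{r+2}\|\chi^2_r)=\tfrac14\operatorname{Var}(\chi^2_r/r)=\frac1{2r}.$$
For the chi-square mechanism, the same computation with $s$ in place of $r$ gives $J\le1/(2s)$.

For that mechanism take $b=\mathbf 1\{\tilde q\le s\}$, and let $f_d$ be the $\chi^2_d$ density. Since $\Pr(\chi^2_d\le x)-\Pr(\chi^2_{d+2}\le x)=2f_{d+2}(x)$,
$$-\pi'(\lambda)=\mathbb Ef_{s+2+2j}(s)=f_{s+2}(s)\,\mathbb E\prod_{i=1}^j\frac{s}{s+2i}.$$
The product lies in $[e^{-j(j+1)/s},1]$. For $\lambda\le\sqrt s$ we have $\mathbb E\,j(j+1)=\lambda^2/4+\lambda\le s$, so the last expectation is at least $1/e$ by Jensen's inequality. We may therefore take $\kappa=f_{s+2}(s)/3$, which is of order $s^{-1/2}$ by Stirling's formula.

Under input perturbation, $\tilde q/(1+\sigma_w^2)\sim\chi^2_r(\lambda/(1+\sigma_w^2))$, so the claims follow by rescaling the case $r'=0$. For the DP bit, the slope $\pi'$ of the case $r'=0$ is multiplied by $\tanh(\epsilon/2)$. Moreover $\pi\in[1/4,3/4]$, so the Fisher information $\pi'^2/(\pi(1-\pi))$ is at most $C\epsilon^2/r$. ∎

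## Appendix B: Proof of Proposition 1

Realize $Y_t=Y_t^0+\Xi_t$ as in Appendix A. Here $Y_t^0\sim\chi^2_d$ is independent of the past, of $a_t$ and of $\Xi_t$. Define
$$\phi(y)=\frac{(y-d)_+^2}{d},\qquad D_t=\phi(Y_t)-\phi(Y_t^0)\ge0,\qquad D=\sum_tD_t .$$
Put $M=54000(\beta\sqrt T+1)$ and $A=4\sqrt{dM}$.

*1) $D$ is small.* Let $W=T^{-1/2}\sum_t(\phi(Y_t^0)-\mathbb E\phi(Y_t^0))$. Its variance is at most $\mathbb E(Y_1^0-d)^4/d^2=12+48/d\le28$, so $\Pr(|W|>60)<0.01$.

The statistic $W+D/\sqrt T$ is a function of the record, and without injections it has the law of $W$. With $f(x)=\min\{1,(x+60)_+/6000\}$, covertness gives
$$\beta\ge\mathbb E\big[f(W+D/\sqrt T)-f(W)\big]\ge9\beta\,\Pr(|W|\le60,\ D\ge M).$$
Hence $\Pr(D\ge M)<0.13$.

*2) No probe is huge.* Condition on the history up to the first choice of $a_t$ with $\lambda_t>A$. The variable $Y_t$ has mean $d+\lambda_t$ and variance $2d+4\lambda_t$, and $\mathbb E\phi(Y_t^0)\le2$. By the Chebyshev and Markov inequalities, with probability at least $0.98$ we have both $Y_t\ge d+\lambda_t/2$ and $\phi(Y_t^0)\le M$. In that case $D_t\ge3M$. Therefore
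$$\Pr(\max_t\lambda_t>A,\ D<M)\le0.02.$$

*3) Summation.* We have $D_t/M\ge\mathbf 1\{Y_t^0\ge d\}\,\Xi_t^2/A^2$ and $\Pr(\chi^2_d\ge d)\ge c$. Also $1-e^{-x^2}\ge\frac12(1-e^{-x})^2$ for $x\ge0$. By Jensen's inequality and (3), there is an absolute constant $c_1>0$ with
$$\mathbb E[1-e^{-D_t/M}\mid\text{past},a_t]\ge c_1\min(\lambda_t/A,1)^2 .$$
Thus $\exp\sum_{i\le t}\big(c_1\min(\lambda_i/A,1)^2-D_i/M\big)$ is a supermartingale. With probability at least $0.99$,
$$c_1\sum_t\min(\lambda_t/A,1)^2\le D/M+\log100 .$$
The three steps together give $\sum_t\lambda_t^2\le CA^2$ with probability at least $0.84$. ∎

## Appendix C: Proof of Proposition 2

*1) Geometry.* Take $H=\binom{I_n}{G}$ with $G\in\mathbb R^{r\times n}$ and $\|G\|\le1$. Split an injection as $a=(u,w)\in\mathbb R^n\times\mathbb R^r$, and put $v=(I+GG^\top)^{-1}(w-Gu)$. The least squares fit to $a$ is $u+G^\top v$. Hence
$$\lambda=\|v\|^2+\|G^\top v\|^2\ge\tfrac12\|w-Gu\|^2,\qquad \nabla\lambda=-2v(u+G^\top v)^\top, \tag{4}$$
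where gradients are taken in $G$ and are $r\times n$ matrices.

For a probability density $\psi^2$, with $\psi$ Lipschitz and supported in $\{\|G\|\le1\}$, define the $n\times n$ matrices
$$\mathcal I=4\int\nabla\psi^\top\nabla\psi\,dG,\qquad F=\mathcal I+rm\,I_n .$$
Our potential is $\Psi=\log\det(F/(rm))\ge0$.

*2) The prior.* Let $\varphi^2$ be the density of a matrix with independent $\mathcal N(0,1/(16m))$ entries. Set $\psi_0=\varphi\cdot(1-\|G\|)_+/Z$, where $Z$ normalizes $\psi_0^2$.

A standard Gaussian $r\times n$ matrix has expected norm at most $\sqrt r+\sqrt n$ [15]. So $\mathbb E\|G\|\le1/2$ under $\varphi^2$, and $Z^2\ge1/4$ by Jensen's inequality. The cutoff is 1-Lipschitz, which gives
$$\operatorname{tr}\mathcal I_0\le4(32mnr+8)\le160\,mnr .$$
Therefore $\Psi_0\le n\log161$.

*3) Hardy's inequality.* For $r\ge3$ and compactly supported Lipschitz $f$ on $\mathbb R^r$, this inequality [16] states that
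$$\int\frac{f(x)^2}{\|x-w\|^2}\,dx\le\frac4{(r-2)^2}\int\|\nabla f\|^2dx .$$
Given $u\ne0$, let $h=F^{-1}u/(u^\top F^{-1}u)$. Every $G$ can be written uniquely as $G_0+xh^\top$ with $G_0u=0$ and $x=Gu$. The gradient of $\psi$ in $x$ is $(\nabla\psi)h$. Applying the inequality in $x$ and integrating over $G_0$ gives
$$\mathbb E\|w-Gu\|^{-2}\le\frac{h^\top\mathcal Ih}{(r-2)^2}\le\frac{1}{(r-2)^2\,u^\top F^{-1}u},$$
where the expectation is under $\psi^2$. By (4) and $r-2\ge r/3$,
$$u^\top F^{-1}u\cdot\mathbb E[1/\lambda]\le18/r^2. \tag{5}$$

*4) A halted experiment.* Draw $G$ from the prior. In each slot, with probability
$$\omega(\lambda_t)=\frac{\lambda_t^2}{\lambda_t^2+2B},$$
replace the release by a halt symbol and end the experiment. Say that the adversary *wins* if there is no halt and $\operatorname{err}\le\rho$. On a path with $\sum_t\lambda_t^2\le B$, the chance of a halt is at most $1/2$. So the adversary wins with probability at least $1/4$.

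The Fisher information $i(\lambda)$ of the modified observation satisfies
$$i(\lambda)\le\frac{\omega'^2}{\omega(1-\omega)}+(1-\omega)J\le(1-\omega)\Big(\frac2B+J\Big).$$
With $\Gamma=4+2JB$, this gives
$$\lambda^2\,i(\lambda)\le\Gamma\,\omega(\lambda). \tag{6}$$

*5) Growth of the potential.* Let $\psi_t^2$ be the posterior of $G$ given the private randomness and the first $t$ observations, frozen after a halt. Write $\mathbb E_t,\mathcal I_t,F_t,\Psi_t$ accordingly. The square roots of the likelihoods are smooth in $G$, so $\psi_t$ is Lipschitz.

Fix a history without a halt. It determines the next injection $(u,w)$. Let $l=l_{\lambda(G)}(y)$ be the likelihood of the next observation $y$. Then
$$\mathbb E_t\mathcal I_{t+1}=4\iint\nabla(\psi_t\sqrt l)^\top\nabla(\psi_t\sqrt l)\,dy\,dG=\mathcal I_t+\mathbb E_t\big[i(\lambda)\nabla\lambda^\top\nabla\lambda\big].$$
The cross terms vanish because $\int\partial_\lambda l\,dy=0$. By (4) and $F_t\succeq rmI$,
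$$\operatorname{tr}(F_t^{-1}\nabla\lambda^\top\nabla\lambda)\le8\lambda\Big(u^\top F_t^{-1}u+\frac{\lambda}{rm}\Big).$$
Concavity of $\log\det$ and (6) now give
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le8\Gamma\Big(u^\top F_t^{-1}u\;\mathbb E_t[\omega/\lambda]+\frac{\mathbb E_t\omega}{rm}\Big),$$
where the first term is absent if $u=0$.

Since $\omega$ increases in $\lambda$ and $1/\lambda$ decreases, $\mathbb E_t[\omega/\lambda]\le\mathbb E_t\omega\cdot\mathbb E_t[1/\lambda]$. By (5), the expected increment is at most $152\,\Gamma\,\mathbb E_t\omega/r^2$. Now $\mathbb E_t\omega$ is the conditional probability of halting in the next slot, and there is at most one halt. Summing over the slots gives
$$\mathbb E\Psi_T\le n\log161+152\,\Gamma/r^2. \tag{7}$$

*6) Winning forces a large potential.* With probability at least $1/8$, the final posterior probability of a win is at least $1/8$. Fix such a history and a unit vector $(u,w)\in\hat{\mathcal V}$.

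By (4), some $G$ with $\|G\|\le1$ has $\|w-Gu\|\le\sqrt2\rho$. Hence $1\le\sqrt2\|u\|+\sqrt2\rho$, and $\|u\|\ge1/2$. In particular, the map $(u,w)\mapsto u$ is a bijection from $\hat{\mathcal V}$ onto $\mathbb R^n$.

For this vector we also have $\mathbb E_T[1/\lambda]\ge1/(8\rho^2)$. By (5),
$$u^\top F_T^{-1}u\le144\rho^2/r^2\le576\rho^2\|u\|^2/r^2 .$$
Thus $F_T\succeq r^2I/(576\rho^2)$ on these histories. Since $\Psi_T\ge0$ always,
$$\mathbb E\Psi_T\ge\frac n8\log_+\frac{r}{576\,m\rho^2}.$$
Comparison with (7) proves the proposition, with the term $n\log161$ absorbed into $c$. ∎

## Appendix D: Proof of Proposition 3

We drop the step index. Expectations are conditional on the current $\Sigma$, and $\Delta$ denotes a one-step increment. Define
$$p_j=\operatorname{tr}S^j,\qquad p_*=\operatorname{tr}(U^\top\Sigma^{-1}U),$$
$$X=\log\frac{p_1}{\ell},\qquad V=\frac12\log\frac{p_2}r+\log\frac{p_{-1}}r,\qquad \Phi=\log(p_1p_*).$$
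These three quantities measure the size of $S$, its anisotropy, and the error. Initially $X=V=0$ and $\Phi=\log(rn)$. The scalar factor in the update affects only $X$.

Let $\tau$ be the first step at which $|X|>4$ or $V>4$. Before $\tau$ we have $p_1\le e^4\ell$. Since $r/p_{-1}\le p_1/r$, we also have $\sqrt{p_2}\le e^{V+X}\ell/\sqrt r$. This proves (2). Parts 1–3 below concern steps before $\tau$, and we use repeatedly that $g^2\bar m=c_0\mu$.

*1) Gaussian identities.* Let $y=Q^\top a\sim\mathcal N(0,S)$ and $\bar\pi=\mathbb E\pi(\|y\|^2)$. Put
$$\zeta_j=y^\top S^{j-1}y/p_j,\qquad \zeta_*=\|U^\top\Sigma^{-1}a\|^2/p_* .$$
Each of these is a positive semidefinite quadratic form of trace one in a standard Gaussian vector. Hence $\mathbb E\zeta=1$ and $\mathbb Ee^{\zeta/4}\le\sqrt2$, and $\mathbb E\zeta\zeta'\le3$ for any two of them. Also $\zeta_{-1}\le r\zeta_0$ and $\zeta_*\le a^\top\Sigma^{-1}a$.

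Since $p_1\le\Lambda/6$, we have $\mathbb E[\zeta_j\mathbf 1\{\|y\|^2>\Lambda\}]\le3p_1/\Lambda\le1/2$. Gaussian integration by parts gives
$$\mathbb E[b\,y^\top S^{j-1}y]=\bar\pi p_j+2\,\mathbb E[\pi'(\|y\|^2)\,y^\top S^jy].$$
Responsiveness therefore yields
$$\mathbb E[b\zeta_j]=\bar\pi-\gamma_j\kappa\frac{p_{j+1}}{p_j}\ \text{ with }\gamma_j\in[1,6],\qquad \frac{\kappa p_1}2\le\pi(0)-\bar\pi\le3\kappa p_1. \tag{8}$$

The Gaussian vectors $U^\top\Sigma^{-1}a$ and $y$ have cross-covariance $U^\top Q=0$. So $\zeta_*$ is independent of $b$, and
$$\mathbb E[b\zeta_*]=\bar\pi. \tag{9}$$
The difference between (8) and (9) drives the learning.

*2) Increments.* Apart from the scalar factor, $S$ becomes $S+gb\,yy^\top$. By direct expansion and the Sherman–Morrison formula, $p_1$, $p_2$, $p_{-1}$ and $p_*$ are then multiplied respectively by
$$1+gb\zeta_1,\qquad 1+2gb\zeta_2+g^2b\zeta_1^2\frac{p_1^2}{p_2},\qquad 1-\frac{gb\zeta_{-1}}{1+gr\zeta_0},\qquad 1-\frac{gb\zeta_*}{1+g\,a^\top\Sigma^{-1}a}.$$
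We have $p_1^2\le rp_2$. By the triangle inequality for $\|\cdot\|_F$, the second factor is also at most $(1+g\sqrt r\zeta_1)^2$. It follows that
$$|\Delta X|\le g(1+\zeta_1),\qquad |\Delta\Phi|\le g(\zeta_1+\zeta_*),$$
$$|\Delta V|\le g\zeta_{-1}+\min\{g\zeta_2+g^2r\zeta_1^2,\ g\sqrt r\,\zeta_1\}.$$
Note that $gr\le1$ and $\bar mg\sqrt r\le c_0$. For small $c_0$, each of these increments $\Delta$ therefore satisfies $\mathbb E\Delta^4\le Cg^4$ and $\mathbb Ee^{2\bar m|\Delta|}\le2$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\pm\bar m\Delta}\le1+\bar m(\pm\mathbb E\Delta+Cc_0\mu), \tag{10}$$
where $C$ does not depend on $c_0$ or $C_0$.

*3) Drifts.* For $x,x'\ge0$ we use $x-x^2/2\le\log(1+x)\le x$ and, when $x\le x'$, the bound $\log(1-\frac{x}{1+x'})\le-x+xx'$. With (8) and (9), these give
$$g\kappa\ell(1-9e^X)-\tfrac32g^2\ \le\ \mathbb E\Delta X\ \le\ g\kappa\ell(1-e^X/2),$$
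$$\mathbb E\Delta V\le-g\kappa\Big(\frac{p_3}{p_2}-\frac{6r}{p_{-1}}\Big)+5g^2r,\qquad \mathbb E\Delta\Phi\le-g\kappa\frac{p_2}{p_1}+3g^2m .$$
The power mean inequality gives $p_3/p_2\ge\sqrt{p_2/r}\ge p_1/r$ and $p_2/p_1\ge p_1/r$. By definition, $r/p_{-1}=e^{-V}\sqrt{p_2/r}$ and $g\kappa p_1/r=\mu e^X\ge\mu e^{-4}$. For small $c_0$ we conclude that
$$\mathbb E\Delta\Phi\le-\frac\mu{100},\qquad\text{and}\qquad \mathbb E\Delta Z\le-\frac{\mu}{100}\ \text{ whenever }Z\ge3, \tag{11}$$
for each $Z\in\{X,-X,V\}$.

*4) Stability.* We use an exponential drift argument as in [17]. Consider $e^{\bar m(Z_{k\wedge\tau}-3)}$, which starts below $1$. When $Z\ge3$, its conditional mean does not increase, by (10) and (11). When $Z<3$, its conditional mean increases by at most $1$. Markov's inequality and a union bound over the three choices of $Z$ give
$$\Pr(\tau\le N)\le3(N+1)e^{-\bar m}.$$
By (1) and the definition of $\bar m$, this is at most $\beta/4$ once $C_0$ is large.

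*5) Convergence.* The martingale part of $\Phi_{N\wedge\tau}$ has variance at most $CNg^2\le N\mu$. By Chebyshev's inequality, it exceeds $N\mu/200$ with probability at most $0.04$. By (11), with probability at least $0.96-\beta/4\geq0.9$ we have $\tau>N$ and
$$\Phi_N\le\log(rn)-N\mu/200\le2\log\rho .$$

The quadratic form of $\Sigma_N^{-1}$ is at most $p_*$ on unit vectors of the $n$-dimensional stealth subspace. By the Courant–Fischer theorem, the top $n$ eigenvalues of $\Sigma_N$ are at least $1/p_*$. If $\hat\Pi$ projects onto the output subspace, then $\hat\Pi\preceq p_*\Sigma_N$. Hence
$$\operatorname{err}^2=\|Q^\top\hat\Pi Q\|\le p_*p_1=e^{\Phi_N}\le\rho^2 .\qquad∎$$

## Appendix E: Proofs of Theorems 1 and 2

*1) Lower bounds.* By Proposition 1, a covert strategy that succeeds with probability $3/4$ meets the hypothesis of Proposition 2 with $B=Cd(\beta\sqrt T+1)$. Lemma 1 gives $Jd\le C$ for both monitors. After decreasing $c$ to absorb the additive constant, we obtain
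$$nr^2\log\frac{cr}{m\rho^2}\le CJd\,\beta\sqrt T .$$
Taking $d=r$ proves Theorem 1(a). Taking $d=r+r'$ and using $Jd\le C$ proves the lower bound in Theorem 2.

*2) Theorem 1(b).* Run the attack with $\Lambda=\sqrt r$ and $T=\lceil2N^2/\beta^2\rceil$. Fewer than $N$ coins succeed with probability at most $2/N$, so the attack succeeds with probability at least $3/4$.

For the analysis, compare it with an ideal attack that stops injecting at step $\tau$. The two records can be coupled to agree except with probability $\beta/4$. In the ideal attack, the law of $Q^\top z_t$ given the entire past is either $\mathcal N(0,I)$ or
$$(1-\alpha)\,\mathcal N(0,I)+\alpha\,\mathcal N(0,I+S),\qquad\|S\|_F\le1/2 .$$
Since $\det(I-S^2)\ge1-\|S\|_F^2$, the chi-square divergence of this mixture from $\mathcal N(0,I)$ is
$$\alpha^2\big(\det(I-S^2)^{-1/2}-1\big)\le\alpha^2/6 .$$

Appending the release changes nothing, because it is drawn from $Q^\top z_t$ by the same kernel with or without an attack. Relative entropy is convex and is bounded by the chi-square divergence. By the chain rule, the relative entropy of the ideal record from the unattacked record is at most $T\alpha^2/6$. Pinsker's inequality bounds their total variation distance by $N/\sqrt{3T}\le\beta/2$. So the actual attack is $\beta$-covert, and (1) gives the stated bound on $T$.

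*3) Upper bound in Theorem 2.* Run the attack with $\Lambda=\sqrt s$, where $s=r+r'$. Then $\kappa\Lambda\ge c$, so the hypotheses give $N=O_K(mr^2L)$ and $x:=\log(4N/\beta)=O_K(\sqrt r)$.

For $y\sim\mathcal N(0,S)$, the Laurent–Massart inequality [18, Lemma 1] states that
$$\Pr\big(\|y\|^2>\operatorname{tr}S+2\|S\|_F\sqrt x+2\|S\|x\big)\le e^{-x}.$$
By (2), each probe before $\tau$ thus has $\lambda\le K'\sqrt s$ except with probability $\beta/(4N)$, where $K'$ depends only on $K$. Let the ideal attack stop at $\tau$, or just before injecting a probe that violates this bound. Its record differs from the actual one with probability at most $\beta/2$.

Let $u,u'$ be independent and uniform on the unit sphere of $\mathbb R^s$. The law $R_\lambda$ is that of $\|\xi+\sqrt\lambda\,u\|^2$ with $\xi\sim\mathcal N(0,I_s)$. By data processing,
$$1+D_{\chi^2}(R_\lambda\|R_0)\le\mathbb Ee^{\lambda\langle u,u'\rangle}\le e^{\lambda^2/(2s)}.$$
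The last step holds because $\langle u,u'\rangle$ is symmetric and its even moments are at most those of $\mathcal N(0,1/s)$.

As in part 2, the ideal public record has relative entropy at most $T\alpha^2e^{K'^2/2}$ from the unattacked record. Some $T=O_K(N^2/\beta^2)$ makes this at most $\beta^2/2$, so that the total variation distance is at most $\beta/2$. The actual attack is then $\beta$-covert and succeeds with probability at least $3/4$. Since $N=O_K(nr^2\log(1/\rho))$, the theorem follows. ∎
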